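\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{Exact separation conditions and sharp thresholds\\ for spectral methods in community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods for community detection are often compared by setting upper bounds on their errors against the connectivity threshold of the Erd\H{o}s--R\'enyi random graph. This paper finds the thresholds of the methods themselves. We treat the family $(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$, $0\le\tau\le\infty$, which runs from the normalized Laplacian to the adjacency matrix. The model is the degree corrected mixed membership model, the number of communities may grow, and the degrees may diverge arbitrarily slowly. Under the usual signal-to-noise condition, the leading eigenspace is consistent if the smallest signal eigenvalue lies above an explicit noise level, and it loses a community direction entirely if that eigenvalue lies below. For a standard network we obtain the critical window and the limiting probability of success. At degree $d=c\log n$ we also obtain the separation condition, with its exact constant, for every $\tau$. In particular, the normalized Laplacian reaches the Kesten--Stigum threshold exactly when $c\ge 2/(3-\log 2)$. This is also exactly when the random walk on the giant component of $G(n,d/n)$ has second eigenvalue $(2+o(1))/\sqrt d$.
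\end{abstract}

\section{Introduction}

The stochastic blockmodel \cite{SBM}, the mixed membership stochastic blockmodel \cite{MMSB} and the degree corrected mixed membership (DCMM) model \cite{JKL} describe a network through an expected adjacency matrix of low rank $K$. Spectral methods for these models start from the $K$ leading eigenvectors of a matrix built from the adjacency matrix $A$ and the degree matrix $D$. The methods of \cite{LR,JKL,MSC} use $A$, that of \cite{RCY} uses the normalized Laplacian $D^{-1/2}AD^{-1/2}$, and that of \cite{QR} uses the regularized Laplacian
\[
L_\tau=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2},
\]
which interpolates between the two. The later steps, such as $K$-means or vertex hunting, are justified by showing that these eigenvectors span nearly the same space as their population versions. We determine when they do.

Our starting point is the criterion of Qing \cite{Qing}. It extracts two numbers from an error bound: the \emph{separation condition}, which is the least contrast between communities that the bound tolerates, and the \emph{sharp threshold}, which is the least edge density. The second number is compared with the connectivity threshold $\log(n)/n$ of $G(n,p)$ \cite{ER}, and a smaller value is attributed to regularization. Because the criterion works with upper bounds and orders of magnitude, it cannot tell whether a method fails below its stated threshold. It is also confined to balanced networks with bounded $K$, and \cite{Qing} asks for a criterion without these restrictions.

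The following is known in terms of the expected degree $d$. The eigenvectors of $A$ are consistent when $d$ is at least of order $\log n$ and the signal is strong enough \cite{LR}. The extreme eigenvalues of $A-\E A$ are known for $d\ll\log n$ \cite{KS,BBK19}. For $G(n,d/n)$ with $d=c\log n$, they leave the semicircle bulk exactly when $c<1/(\log4-1)$ \cite{ADK,TY}. Less is known about $L_\tau$. The bounds in \cite{QR} need $d+\tau$ to be at least of order $\log n$, and those in \cite{LLV}, for a related regularization, are designed for $\tau$ of order $d$. Dangling trees are identified in \cite{ZR} as the reason why $L_0$ fails on sparse networks, and a best value of $\tau$ is proposed on heuristic grounds in \cite{DCT}. For bounded $d$ there are sharp results on the Bethe--Hessian matrix \cite{SZ,DM}, which is tied to the single value $\tau=d-1$.

Two results on $G(n,d/n)$ are closest to ours. Hoffman, Kahle and Paquette \cite{HKP} prove that the nontrivial eigenvalues of $L_0$ on the giant component are $O(d^{-1/2})$ when $c>1/2$, and that $1/2$ cannot be lowered. Ducatez and Rivier \cite{DR} prove that for $c<1$ the spectral gap of a different matrix, $D-A$, is a step function of $c$ governed by pendant paths.

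\begin{table}[t]
\centering\small
\caption{Sharp thresholds for a standard network with fixed contrast $\omega$ (Corollary \ref{cor:thresholds}). The numbers inside the ceilings are assumed not to be integers.}
\label{tab:thresholds}
\begin{tabular}{ll}
\toprule
matrix & threshold for the expected degree $d$\\
\midrule
$L_0$ & $\log(n)\big/\big\lceil \pi/(2\arccos\omega)\big\rceil$\\[3pt]
$L_\tau$, fixed $0<\tau<\omega^{-2}-1$ & $\log(n)\Big/\Big\lceil 1+\frac{\omega^2\tau(1+\tau)}{1-\omega^2(1+\tau)}\Big\rceil$\\[5pt]
$L_\tau$, fixed $\tau>\omega^{-2}-1$ & none: $d\to\infty$ suffices\\[3pt]
$A$ & $\omega^{-1}\sqrt{2\log(n)/\log\log(n)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\centering\small
\caption{First order results at $d=c\log n$ (Section \ref{sec:criterion}). Here $c_*=2/(3-\log2)\approx0.867$, and $\alpha\in(0,1)$ solves $c(2-\alpha+\alpha\log\alpha)=1$. The last column gives the least $\tau$ for which $L_\tau$ reaches the Kesten--Stigum threshold $\omega=1/\sqrt d$.}
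\label{tab:separation}
\begin{tabular}{llll}
\toprule
range of $c$ & $\lambda_2(L_0)$ on $G(n,d/n)$ & separation condition of $L_0$ & least $\tau$\\
\midrule
$c\ge c_*$ & $2/\sqrt d$ & $\omega>1/\sqrt d$ & $0$\\[3pt]
$1/2<c<c_*$ & $1/\sqrt{\alpha(1-\alpha)d}$ & $\omega>\sqrt{(1-\alpha)/(\alpha d)}$ & $\frac1{2\alpha}-1$\\[3pt]
$\frac1{k+1}<c<\frac1k$, $k\ge2$ & $\cos\frac{\pi}{2k}$ & $\omega>\cos\frac{\pi}{2k}$ & $\frac12\sqrt{(k-1)d}$\\
\bottomrule
\end{tabular}
\end{table}

Tables \ref{tab:thresholds} and \ref{tab:separation} show our results for a \emph{standard network}. Such a network has a fixed number $K\ge2$ of communities of equal size, with edge probability $p_{\rm in}$ inside a community and $p_{\rm out}\in(0,p_{\rm in})$ between communities. Its expected degree and its contrast are
\[
d=\frac nK\big(p_{\rm in}+(K-1)p_{\rm out}\big),\qquad
\omega=\frac{p_{\rm in}-p_{\rm out}}{p_{\rm in}+(K-1)p_{\rm out}}.
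\]
We make three contributions.
\begin{itemize}
\item[(i)] Under DCMM we give an explicit condition that separates consistency from failure (Theorem \ref{thm:main}). It holds for all $\tau\in[0,\infty]$ at once, for degrees diverging at any rate up to order $\log n$, and for unbalanced networks with growing $K$. The noise need not be negligible against the signal. The transition takes place when their ratio equals one.
\item[(ii)] For equal expected degrees $d=c\log n$ we find the edge of the noise spectrum of $L_\tau$ to first order, for every $\tau$ (Theorem \ref{thm:edge}). The case $\tau=\infty$ recovers the edge found in \cite{ADK,TY}. The case $\tau=0$ sharpens \cite{HKP} and reveals a further transition at $c=2/(3-\log2)$. The exact separation condition of each $L_\tau$ follows (Theorem \ref{thm:sep}).
\item[(iii)] For fixed $\tau$ and $\omega$ we locate the sharp threshold to within $O(1)$ in $d$. Across this window the probability of success has a limit of the form $\exp(-Ce^{-x})$, as in the connectivity theorem (Theorem \ref{thm:window}).
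\end{itemize}

Section \ref{sec:model} sets up the model and the methods. Section \ref{sec:cons} contains (i), Section \ref{sec:criterion} contains (ii) and (iii), and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\medskip\noindent\textbf{\textit{Notations.}}
For a matrix $M$, we write $M'$ for its transpose, $\|M\|$ for its spectral norm, $\sigma_i(M)$ for its $i$-th largest singular value, and $\lambda_i(M)$ for its $i$-th largest eigenvalue in the signed order. Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. The constants $C,\delta>0$ may change from line to line and never depend on $n$ or $\tau$. We set $h(x)=x\log x-x+1$, with $h(0)=1$.

\section{Degree corrected mixed membership model}\label{sec:model}

Let $A$ be symmetric with zero diagonal and independent entries above the diagonal, where
\begin{equation}
\Omega=\Theta\Pi P\Pi'\Theta,\qquad A(i,j)\sim\mathrm{Bernoulli}(\Omega(i,j)),\quad i<j.
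\end{equation}
Here $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$ has positive diagonal, the rows of $\Pi\in\mathbb R^{n\times K}$ are probability vectors, and $P$ is symmetric and nonnegative with unit diagonal. We assume $\mathrm{rank}(\Omega)=K$. All parameters may depend on $n$.

Let $d_i=\sum_jA(i,j)$ and $\bar d_i=\sum_j\Omega(i,j)$. Put $D_\tau=\mathrm{diag}(d_i+\tau)$ and $\bar D_\tau=\mathrm{diag}(\bar d_i+\tau)$. Algorithm \ref{alg} is the step that the methods above have in common. When $\tau=0$, every component with an edge contributes the eigenvalue $1$, so small components have to be removed first. We remove the acyclic ones. On $G(n,d/n)$ with $d\to\infty$, this leaves exactly the giant component whp \cite{ER}.

\begin{algorithm}
\caption{Spectral embedding}\label{alg}
\begin{algorithmic}[1]
\Require $A$, the number of communities $K$, and $\tau\ge0$.
\Ensure An $n\times K$ matrix $\hat U$ with orthonormal columns.
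\State Discard the isolated nodes. If $\tau=0$, discard all acyclic components.
\State Set $D_\tau^{-1/2}$ to zero at the discarded nodes, and form $L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$.
\State Return eigenvectors for the $K$ eigenvalues of $L_\tau$ that are largest in absolute value.
\end{algorithmic}
\end{algorithm}

The population matrix and the noise matrix are
\[
\cL_\tau=\bar D_\tau^{-1/2}\Omega\bar D_\tau^{-1/2},\qquad N_\tau=D_\tau^{-1/2}(A-\Omega)D_\tau^{-1/2}.
\]
Let the $K$ columns of $U$ be orthonormal eigenvectors of $\cL_\tau$ with nonzero eigenvalues. The case $\tau=\infty$ is defined by multiplying $L_\tau$, $\cL_\tau$, $N_\tau$ and all bounds on them by $\tau$ and passing to the limit. It gives $L_\infty=A$.

\begin{defin}
Let $\cE_\tau=\|\hat U\hat U'-UU'\|\in[0,1]$. We say that $L_\tau$ is \emph{consistent} if $\cE_\tau\to0$ in probability, and that it \emph{fails} if $\cE_\tau\to1$ in probability.
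\end{defin}

On a standard network, consistency implies that $K$-means mislabels a vanishing fraction of the nodes \cite{LR}. Failure means that some population direction is asymptotically orthogonal to the whole embedding.

\section{Consistency under DCMM}\label{sec:cons}

Let $d=\max_i\bar d_i$, and define the \emph{effective minimum degree}
\[
d_*=-\log\Big(\frac1n\sum_{i=1}^ne^{-\bar d_i}\Big).
\]
We assume throughout that
\begin{itemize}
\item[(A1)] $d\to\infty$, $\min_i\bar d_i\ge d/C_0$ for a constant $C_0$, and $d_*/\log n\to c\in[0,\infty)$;
\item[(A2)] for some $\kappa=e^{o(d)}$, we have $K\le\kappa$, $\Omega(i,j)\le\kappa/n$ and $\theta_i^2\ge1/(\kappa n)$ for all $i,j$.
\end{itemize}
Then $d/C_0\le d_*\le d=O(\log n)$, and $c=0$ covers all degrees below order $\log n$. The expected number of isolated nodes is $(1+o(1))ne^{-d_*}$, so the connectivity threshold corresponds to $c=1$. When $c>0$, Assumption (A2) allows any $K=n^{o(1)}$.

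For $s\ge1$ define
\begin{equation}\label{eq:Gamma}
\Gamma_s(0)=\cos\frac{\pi}{2s},\qquad
\Gamma_s(\tau)=\sqrt{\frac{s-1}{(1+\tau)(s-1+\tau)}}\quad(\tau>0).
\end{equation}
These are the norms of $L_\tau$ on a pendant path and on an isolated star with $s$ nodes. A \emph{pendant path} is a path whose nodes have degrees $1,2,\dots,2$ in the network. Next let
\[
k=\begin{cases}\max(1,\lfloor1/c\rfloor),&c>0,\\ \lfloor\log(n)/d_*\rfloor,&c=0,\end{cases}
\qquad \Delta=\frac{\log n}{\log(e+\log(n)/d)},\qquad \beta=\frac{\sqrt d}{d+\tau}.
\]
Here $k$ is the size of the largest cluster of nodes of low degree, $\Delta$ is the maximum degree when $c=0$, and $\beta$ is the scale of the bulk of the spectrum. The \emph{noise level} is
\begin{equation}\label{eq:level}
\Gamma^*(\tau)=\begin{cases}\Gamma_k(\tau),&0\le\tau\le d,\\ \Gamma_{\Delta+1}(\tau),&d<\tau\le\infty.\end{cases}
\end{equation}
Call $c$ \emph{regular} if $c\notin\{1/2,1/3,1/4,\dots\}$.

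\begin{thm}[Noise level]\label{thm:noise}
Let $c$ be regular. For every $\eps>0$ there is a constant $C$ such that whp, for all $\tau\in[0,\infty]$,
\[
(1-\eps)\Gamma^*(\tau)-C\beta\le\|N_\tau\|\le(1+\eps)\Gamma^*(\tau)+C\beta .
\]
If $c$ is not regular, the upper bound still holds, and the lower bound holds with $k-1$ in place of $k$.
\end{thm}

The usual perturbation argument gives consistency when $\|N_\tau\|/\sigma_K(\cL_\tau)\to0$. However, the part of the noise that exceeds order $\beta$ lives on very few nodes and hardly interacts with the signal. This leads to a dichotomy.

\begin{lem}\label{lem:dich}
Suppose $\sigma_K(\Omega)/\sqrt d\to\infty$, and fix $\eps>0$. Whp, uniformly in $\tau\in[0,\infty]$,
\begin{itemize}
\item $\cE_\tau=o(1)$ if $\|N_\tau\|\le(1-\eps)\sigma_K(\cL_\tau)$;
\item $\cE_\tau=1-o(1)$ if $\|N_\tau\|\ge(1+\eps)\sigma_K(\cL_\tau)$.
\end{itemize}
\end{lem}

Since $\sigma_K(\cL_\tau)\ge\sigma_K(\Omega)/(d+\tau)$, the hypothesis gives $\beta=o(\sigma_K(\cL_\tau))$. Theorem \ref{thm:noise} and Lemma \ref{lem:dich} therefore combine into our main result under DCMM.

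\begin{thm}[Consistency criterion]\label{thm:main}
Let $c$ be regular and suppose $\sigma_K(\Omega)/\sqrt d\to\infty$. For any sequence $\tau=\tau_n\in[0,\infty]$,
\[
L_\tau\text{ is consistent if }\ \liminf\frac{\sigma_K(\cL_\tau)}{\Gamma^*(\tau)}>1,
\qquad
L_\tau\text{ fails if }\ \limsup\frac{\sigma_K(\cL_\tau)}{\Gamma^*(\tau)}<1 .
\]
The ratio is read as $+\infty$ when $\Gamma^*(\tau)=0$.
\end{thm}

\begin{rem}
On a standard network, $\sigma_K(\Omega)/\sqrt d=\omega\sqrt d$, and no method is consistent unless this tends to infinity \cite{ZZ}. Theorem \ref{thm:sep} treats bounded $\omega\sqrt d$. Theorem \ref{thm:noise} and Lemma \ref{lem:dich} are uniform in $\tau$, so they also apply when $\tau$ is chosen from the data.
\end{rem}

\begin{rem}[Comparison to \cite{Qing}]
The analysis of $L_\tau$ in \cite{QR} is listed in \cite{Qing} among those from which no separation condition or sparsity requirement can be read. Theorem \ref{thm:main} supplies both. It also shows that the two unregularized matrices $L_0$ and $A$ can be consistent below the connectivity threshold. This does not conflict with the error bounds of \cite{Qing}, which concern the worst node and so must exclude isolated nodes.
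\end{rem}

\section{Exact separation condition and sharp threshold}\label{sec:criterion}

In this section $\bar d_i=d$ for all $i$, so that $d_*=d$.

\medskip\noindent\textbf{\textit{Separation condition.}}
Let $c>0$. To treat weak signals we need the constant in front of $\beta$ in Theorem \ref{thm:noise}. Define $\alpha_+>1$ by $c\,h(\alpha_+)=1$. If $1/2<c<1$, define $\alpha_-\in(0,1)$ by $c\,(1+h(\alpha_-))=1$, and otherwise put $\alpha_-=1$. To first order, $\alpha_+d$ is the maximum degree, and for $1/2<c<1$ the least degree of a neighbor of a leaf is $\alpha_-d$. Set
\begin{equation}\label{eq:Lambda}
b=\max\Big\{2,\ \frac{\alpha_+(d+\tau)}{\alpha_+d+\tau},\ \frac1{\alpha_-(1+\tau)}\Big\},
\qquad
\Lambda_\tau=\max\Big\{\frac{b\,\beta}{\sqrt{b-1}},\ \Gamma_k(\tau)\Big\}.
\end{equation}
The three terms of $b$ come from the bulk, from nodes of high degree, and from leaves.

\begin{thm}[Edge of the noise spectrum]\label{thm:edge}
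Suppose $\bar d_i=d$ for all $i$, and let $c>0$ be regular. Whp, uniformly in $\tau\in[0,\infty]$, both $\|N_\tau\|$ and $\lambda_{K+1}(L_\tau)$ equal $(1+o(1))\Lambda_\tau$.
\end{thm}

Take $K=1$ and $\tau=0$. Since $1+h(1/2)=(3-\log2)/2$, we obtain the following.

\begin{cor}\label{cor:ER}
Let $d/\log n\to c$. The second eigenvalue of simple random walk on the giant component of $G(n,d/n)$ is whp $1+o(1)$ times
\[
\begin{cases}
2/\sqrt d,& c\ge 2/(3-\log2),\\
1/\sqrt{\alpha_-(1-\alpha_-)d},& 1/2<c<2/(3-\log2),\\
\cos(\pi/2k),& 1/(k+1)<c<1/k,\quad k\ge2.
\end{cases}
\]
\end{cor}

For a standard network, the signal-to-noise ratio is
\[
\mu=\omega\sqrt d=\sqrt{\frac nK}\;\frac{p_{\rm in}-p_{\rm out}}{\sqrt{p_{\rm in}+(K-1)p_{\rm out}}},
\]
and $\mu=1$ is the Kesten--Stigum threshold. Let $\mu_\tau\ge1$ solve $\mu_\tau+1/\mu_\tau=\Lambda_\tau/\beta$. When $c>1/2$, this is simply $\mu_\tau=\sqrt{b-1}$.

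\begin{thm}[Separation condition]\label{thm:sep}
Consider a standard network with $c>0$ regular, and let $\tau=\tau_n\in[0,\infty]$. If $\liminf\mu/\mu_\tau>1$, then $\cE_\tau-1/\mu\to0$ in probability. If $\limsup\mu/\mu_\tau<1$, then $L_\tau$ fails.
\end{thm}

Thus all members of the family have the same limiting error whenever they work, and they differ only through $\mu_\tau$. When $\mu_\tau>1$, the error jumps from $1$ to $1/\mu_\tau$ at the threshold.

\begin{rem}[Choice of $\tau$]
The matrix $L_\tau$ reaches the Kesten--Stigum threshold exactly when $\Lambda_\tau=(2+o(1))\beta$. By \eqref{eq:Lambda}, to first order this requires $\tau$ to be at least the value in the last column of Table \ref{tab:separation}. If $\alpha_+>2$, it also requires $\tau\le\alpha_+d/(\alpha_+-2)$. The choice $\tau=d$ recommended in \cite{QR} lies in this range for every $c$.
\end{rem}

\begin{rem}[Comparison to \cite{ADK,TY,HKP}]
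For $\tau=\infty$ we have $b=\max(2,\alpha_+)$, and $\alpha_+>2$ exactly when $c<1/(\log4-1)\approx2.589$, as in \cite{ADK,TY}. Normalizing by the degrees removes these outliers. New ones appear only below $c\approx0.867$, and they are carried by leaves whose neighbor has degree less than $d/2$. The constant in the bound $O(d^{-1/2})$ of \cite{HKP} must therefore diverge as $c\downarrow1/2$. For $0<c\le1/2$, regular or not, our proof of the lower bound applies with any $\alpha\in(0,1)$ in place of $\alpha_-$. Hence the two statements on $2/(3-\log2)$ in the abstract hold for every $c>0$.
\end{rem}

\noindent\textbf{\textit{Sharp threshold.}}
Now fix the contrast $\omega\in(0,1)$ and let the density vary. A standard network has $\sigma_K(\cL_\tau)=\omega d/(d+\tau)$. For $\tau=\infty$ the criterion compares $\omega d$ with $\sqrt\Delta$. Theorem \ref{thm:noise} and Lemma \ref{lem:dich} then give Table \ref{tab:thresholds}.

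\begin{cor}\label{cor:thresholds}
Consider a standard network with fixed $\omega$.
\begin{itemize}
\item Let $\tau\ge0$ be fixed with $\Gamma_{m-1}(\tau)<\omega<\Gamma_m(\tau)$ for an integer $m\ge2$. Then $L_\tau$ is consistent if $c>1/m$ and fails if $c<1/m$.
\item Let $\tau>\omega^{-2}-1$ be fixed. Then $L_\tau$ is consistent however slowly $d\to\infty$.
\item Let $d_0=\omega^{-1}\sqrt{2\log(n)/\log\log(n)}$. Then $A$ is consistent if $\liminf d/d_0>1$ and fails if $\limsup d/d_0<1$.
\end{itemize}
\end{cor}

The value $\omega^{-2}-1$ is the regularization proposed in \cite{DCT}. The noise level behind the third statement is known from \cite{BBK19}.

We next resolve the window in the first statement, writing $k$ for $m$. A \emph{pattern} is a tree on $\{1,\dots,k\}$ together with numbers $j_1,\dots,j_k\ge0$ of edges leaving its nodes, where we require $\sum_aj_a\ge1$ if $\tau=0$. Its \emph{size} is its total number of edges, $k-1+\sum_aj_a$. Its \emph{norm} is the norm of the $k\times k$ block of $L_\tau$ that it determines.

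\begin{thm}[Critical window]\label{thm:window}
Consider a standard network with fixed $\omega$ and $\tau$, where $\Gamma_{k-1}(\tau)<\omega<\Gamma_k(\tau)$ for some $k\ge2$ and $\omega$ is not the norm of a pattern. Then only finitely many patterns have norm above $\omega$. Let $r$ be their largest size, and put
\[
C_\omega=\frac1{k!\,k^r}\sum\frac1{j_1!\cdots j_k!},
\]
where the sum is over those of size $r$. If $d=(\log n+r\log\log n+x)/k$ with $x$ fixed, then $\cE_\tau$ converges in distribution to a variable that equals $0$ with probability $\exp(-C_\omega e^{-x})$ and equals $1$ otherwise.
\end{thm}

For example, take $\tau=0$ and $\omega<1/\sqrt2$, with $\omega^{-2}$ not an integer. Then $k=2$, and a pattern has norm $((1+j_1)(1+j_2))^{-1/2}$. Hence $r=\lfloor\omega^{-2}\rfloor$, and the normalized Laplacian succeeds with limiting probability
\[
\exp\Big(-\frac{e^{-x}}{2^r(r-1)!}\Big)\qquad\text{at}\qquad d=\tfrac12(\log n+r\log\log n+x).
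\]

\section{Conclusion}\label{sec:concl}

We have found the separation conditions and sharp thresholds of the spectral methods between the normalized Laplacian and the adjacency matrix. Whenever the noise extends beyond the bulk, its edge is set by one local structure: a pendant path, an isolated star, a leaf with a neighbor of low degree, or a node of maximum degree. None of the resulting thresholds is the connectivity threshold.

The results have three limitations. The expected degrees must be of the same order. The constant at the scale of the bulk is obtained only for equal expected degrees of order $\log n$. Finally, failure refers to the $K$ leading eigenvectors in Euclidean norm, and does not exclude procedures that use further eigenvectors or very small entries. A natural next problem is to extend Theorem \ref{thm:edge} to unequal expected degrees.

\appendix

\section{Basic properties of the network}

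Let $W=A-\Omega$. We drop the subscript $\tau$ from $L$, $\cL$ and $N$. For sets of nodes $S$ and $T$, the matrix $M_{ST}$ keeps the entries of $M$ in $S\times T$ and is zero elsewhere. For a set of edges $F$, the matrix $L_F$ keeps the entries of $L$ on $F$. We use Chernoff's bound in the following form: a sum of independent Bernoulli variables with mean $\lambda$ deviates to $j$ or beyond with probability at most $e^{-\lambda h(j/\lambda)}$. Note that $\kappa=n^{o(1)}$.

\subsection{A bound on quadratic forms}

The next lemma adapts an inequality of \cite{ADK}.

\begin{lem}\label{lem:IB}
Whp, for all $r\ge\sqrt d$ and $x\in\mathbb R^n$, we have $|x'Wx|\le(1+o(1))\sum_i(r+d_i/r)x_i^2$.
\end{lem}

\begin{proof}
We use Theorem 2.5 of \cite{BBK20}, which states the following. Let $H$ be symmetric with independent centered entries on and above the diagonal. Suppose that $\sum_j\E H_{ij}^2\le1$, $\E H_{ij}^2\le\kappa/n$ and $|H_{ij}|\le1/q$, where $\kappa\ge1$ and $1\le q\le n^{1/10}\kappa^{-1/9}$. Define the nonbacktracking matrix by $(\mathsf B\psi)_{ij}=\sum_{l\ne i}H_{jl}\psi_{jl}$. Then for every $\eps\ge0$, its spectral radius is at least $1+\eps$ with probability at most $Cn^{3-\delta q\log(1+\eps)}$, with universal constants $C$ and $\delta$.

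Apply this to the off-diagonal part $H$ of $W/\sqrt d$, with $q=\sqrt d$ and $\eps=d^{-1/4}$. Whp, $I-u\mathsf B$ is invertible for all real $u$ with $|u|\le1/(1+\eps)$. For such $u$, put $t_{ij}=uH_{ij}$ and
\[
M(u)=I+\mathrm{diag}\Big(\sum_j\frac{t_{ij}^2}{1-t_{ij}^2}\Big)-\Big(\frac{t_{ij}}{1-t_{ij}^2}\Big)_{i,j}.
\]
Suppose $M(u)x=0$, and let $\psi_{ij}=(x_j-t_{ij}x_i)/(1-t_{ij}^2)$. Then $\sum_lt_{jl}\psi_{jl}=x_j$, so $(u\mathsf B\psi)_{ij}=x_j-t_{ij}\psi_{ji}=\psi_{ij}$. Hence $\psi=0$ and $x=0$. Since $M(0)=I$, continuity shows that $M(u)$ is positive definite. Therefore
\[
u\,x'Hx\le\sum_ix_i^2\Big(1+\sum_j\frac{t_{ij}^2+|t_{ij}|^3}{1-t_{ij}^2}\Big).
\]
Now $|t_{ij}|\le d^{-1/2}$ and $\sum_jW(i,j)^2\le d_i+\kappa^2/n$, and the diagonal of $W$ has norm at most $\kappa/n$. Take $u=\pm\sqrt d/((1+\eps)r)$.
\end{proof}

\subsection{Small sets and trees}

Call a set of nodes \emph{small} if it has at most $ne^{-\delta d}$ elements for a constant $\delta>0$. Call a node $v$ \emph{$\eta$-atypical} if $|d_v/\bar d_v-1|>\eta$.

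\begin{lem}\label{lem:small}
(a) Let $B$ be small. If $|M(i,j)|\le\Omega(i,j)$ for all $i,j$, and $M(i,j)=0$ unless $i\in B$ or $j\in B$, then $\|D_\tau^{-1/2}MD_\tau^{-1/2}\|=o(\beta)$ uniformly in $\tau$.

(b) Fix $\eta\in(0,1)$. Whp, the $\eta$-atypical nodes, their neighbors and the nodes of acyclic components together form a small set.
\end{lem}

\begin{proof}
(a) The rows of $M$ in $B$ form a matrix with absolute row sums at most $d$ and absolute column sums at most $\kappa e^{-\delta d}$. The same is true of the transpose of the rest of $M$. So $\|M\|\le2(d\kappa e^{-\delta d})^{1/2}$. Since isolated nodes are discarded, $\|D_\tau^{-1/2}\|^2\le1/(1+\tau)\le\sqrt d\,\beta$.

(b) By Chernoff's bound and Cauchy--Schwarz, $\E[(d_v+1)\mathbf 1\{v\text{ is $\eta$-atypical}\}]\le e^{-\delta d}$. Apply Markov's inequality. For acyclic components, note that at least a third of the nodes of a forest have degree at most $2$, and such nodes are atypical.
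\end{proof}

To bound $\|L_F\|$ we often let each edge $uv\in F$ \emph{charge} $a_{uv}>0$ to $u$ and $a_{vu}>0$ to $v$, with $a_{uv}a_{vu}\ge1$. Then $2|x_ux_v|\le a_{uv}x_u^2+a_{vu}x_v^2$. Summing over the edges gives
\begin{equation}\label{eq:charge}
\|L_F\|\le\max_u\frac{\text{total charge of }u}{d_u+\tau}.
\end{equation}

For $\tau=0$, the next lemma is a Faber--Krahn inequality in the spirit of \cite{KU}, and we prove it by the edge doubling argument of \cite{KN}.

\begin{lem}\label{lem:tree}
If $T$ is a subtree of the network with $s$ nodes, then $\|L_T\|\le\Gamma_s(\tau)$. Equality holds for an isolated star if $\tau>0$, and for a pendant path that is not discarded if $\tau=0$. Moreover, $\Gamma_s(\tau)$ increases with $s$, and
\begin{equation}\label{eq:limit}
0\le(1+\tau)^{-1/2}-\Gamma_s(\tau)\le(s-1)^{-1/2}\qquad(s\ge2).
\end{equation}
\end{lem}

\begin{proof}
We may assume $s\ge2$. Let $\tau>0$ and $y=\tau/(s-1)$, so that $\Gamma_s^{-2}=(1+y)(1+(s-1)y)$. If deleting the edge $uv$ leaves $t$ nodes on the side of $v$, put $a_{uv}=\Gamma_s\cdot(1+ty)$. Since $t(s-t)\ge s-1$, we have $a_{uv}a_{vu}\ge1$. The total charge of $u$ is $\Gamma_s\cdot(\deg_T(u)+\tau)$, and \eqref{eq:charge} applies.Let $\tau=0$. If $T$ is not discarded, some node $o$ of $T$ has $d_o>\deg_T(o)$. A depth-first tour $o=v_1,\dots,v_{2s-1}=o$ of $T$ uses each edge twice and visits each node $v$ at most $d_v$ times. The adjacency matrix of a path with $2s-1$ nodes has norm $2\cos(\pi/2s)$. Hence
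\[
\Big|2\sum_{uv\in T}x_ux_v\Big|=\Big|\sum_{j=1}^{2s-2}x_{v_j}x_{v_{j+1}}\Big|\le\cos\frac\pi{2s}\sum_vd_vx_v^2 .
\]
On a pendant path numbered from its leaf, $x_j=\cos((j-1)\pi/2s)$ gives equality. The remaining claims are direct computations.
\end{proof}

\subsection{Existence of the extremal structures}

\begin{lem}\label{lem:exist}
Fix $\eps\in(0,1)$ and $\alpha>0$. In each case below there is $\delta>0$ such that whp the network contains $n^\delta$ disjoint copies of the stated structures.
\begin{itemize}
\item[(a)] If $2\le s\le d$ and $sd_*\le(1-\eps)\log n$: an isolated star with $s$ nodes, and a pendant path with $s$ nodes in a component that has a cycle.
\item[(b)] If $c=0$: a node of degree $\lceil(1-\eps)\Delta\rceil$.
\item[(c)] If $\bar d_i=d$ for all $i$, $c>0$ and $c\,h(\alpha)<1$: a node of degree $(\alpha+o(1))d$. If moreover $c(1+h(\alpha))<1$: a leaf attached to such a node.
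\end{itemize}
\end{lem}

\begin{proof}
Group the nodes by $\lfloor\bar d_i\rfloor$ and by the position of a largest entry in their row of $\Pi$. There are $e^{o(d)}$ groups. So some group $Q_0$, on which $\lfloor\bar d_i\rfloor=x$, satisfies
\[
\log(n/|Q_0|)+x\le d_*+o(d).
\]
By (A2), $\Omega(i,j)\ge1/(\kappa^3n)$ for $i,j\in Q_0$.

Each structure is an induced tree $T$ with $s$ nodes, from which $j_1,\dots,j_s$ edges leave. In every case $sd=O(\log n)$, $s\le d$, $\sum_aj_a=O(\log n)$, and for some constant $\delta>0$,
\begin{equation}\label{eq:budget}
s\log(n/|Q_0|)+x\sum_ah(j_a/x)\le(1-2\delta)\log n .
\end{equation}
In case (a) this holds because $h\le1$ on $[0,1]$. In cases (b) and (c) we have $|Q_0|=n^{1-o(1)}$, and in case (b) we have $x\,h(j_1/x)=(1-\eps+o(1))\log n$.

Take $Q\subset Q_0$ with $\lfloor|Q_0|/(\kappa d)\rfloor$ nodes. Every node has at most $1/d$ expected neighbors in $Q$. Let $X$ count the components isomorphic to $T$ of the graph induced on $Q$. Then
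\[
\E X\ge\binom{|Q|}{s}(\kappa^3n)^{-(s-1)}e^{-2s/d}\ge n^{1-o(1)}(|Q_0|/n)^s .
\]
Distinct components are disjoint, and two disjoint sets are both such components with probability at most $(1-\kappa/n)^{-s^2}=1+o(1)$ times the product of the two probabilities. Hence $\mathrm{Var}X\le\E X+o((\E X)^2)$, and $X\ge\E X/2$ whp.

The numbers of neighbors that the nodes of $Q$ have outside $Q$ are independent of each other and of the edges inside $Q$. Each has a mean $\lambda=x+O(1)$. Because all edge probabilities are at most $n^{-1+o(1)}$, it equals $j=O(\log n)$ with probability $(1+o(1))e^{-\lambda}\lambda^j/j!$. By Stirling's formula, each of the $X$ trees independently has the required numbers of leaving edges with probability at least $\exp(-x\sum_ah(j_a/x)-o(\log n))$. By \eqref{eq:budget}, whp at least $n^\delta$ of them do.

For the pendant path, first expose the graph induced on the complement of $Q$. As in Lemma \ref{lem:small}(b), its acyclic components form a small set whp. Requiring the leaving edge to avoid this set changes the probability above by a factor $1-o(1)$.
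\end{proof}

\section{Proof of consistency under DCMM}

\subsection{Proof of Theorem \ref{thm:noise}}

It suffices to prove the bounds for small $\eps$, with a constant multiple of $\eps$ in place of $\eps$. None of the events below depends on $\tau$, so the case $\tau=\infty$ follows by taking limits.

\medskip\noindent\emph{Step 1: nodes of low degree.}
Let $\eta>0$ be a small constant, let $S=\{v:d_v\le\eta d\}$, and let $F$ be the set of edges meeting $S$. By Lemma \ref{lem:small}(b), $S$ is small whp.

Consider a set $T$ of at most $\log^2n$ nodes. The numbers of neighbors that its nodes have outside $T$ are independent of each other and of the edges inside $T$. For $v\in T$, this number is at most $\eta d$ with probability at most $e^{-\bar d_v+\eta'd}$, where $\eta'=2\eta\log(e/\eta)$. The average of these bounds over all nodes is $p=e^{-d_*+\eta'd}$. So for a graph with $s\le\log^2n$ nodes, $m$ edges and $t$ marked nodes, the expected number of labelled copies with all marked nodes in $S$ is at most $n^{s-m}\kappa^mp^t$.

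Put $k'=k$ if $c>0$, and $k'=\lceil(1+\eps)k\rceil$ if $c=0$. For $\eta$ small enough, the following hold whp.
\begin{itemize}
\item[(S1)] \emph{Every connected subset of $S$ has at most $k'$ nodes.} By Cayley's formula, the expected number of trees with $k'+1$ nodes in $S$ is at most $n(e\kappa p)^{k'+1}$. This tends to zero because $\liminf(k'+1)d_*/\log n>1$.
\item[(S2)] \emph{Every node has at most $4k$ neighbors in $S$.} Indeed, $n(\kappa p)^{4k}\to0$.
\item[(S3)] \emph{$F$ is a forest.} At least a third of the nodes of a cycle or path in $F$ lie in $S$. The expected number of cycles of length at most $\log^2n$ is thus at most $\sum_{s\ge3}(2\kappa p^{1/3})^s\to0$. The expected number of paths with $s=\lfloor\log^2n\rfloor$ nodes is at most $n(2\kappa p^{1/3})^s\to0$.
\end{itemize}

\noindent\emph{Step 2: upper bound for $\tau\le d$.}
In this range $\beta\ge1/(2\sqrt d)$. Lemma \ref{lem:IB} with $r=\sqrt d$ gives $\|N_{S^cS^c}\|\le C\beta$. By Lemma \ref{lem:small}(a), it follows that $\|N-L_F\|\le C\beta$.

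Root each tree of $F$. Among the edges between $S$ and $S^c$, those whose parent is in $S$ form disjoint stars, and so do the others. The norm of a weighted star is the Euclidean norm of its weights. With (S2), this gives
\begin{equation}\label{eq:cross}
\|L_F-L_{SS}\|\le\frac1{\sqrt{\eta d}}\Big(1+2\sqrt{\frac k{1+\tau}}\Big).
\end{equation}
By (S1), (S3) and Lemma \ref{lem:tree}, $\|L_{SS}\|\le\Gamma_{k'}$. If $c>0$, then $k'=k$ is bounded and
\begin{equation}\label{eq:low}
\|N-L_{SS}\|\le C\beta,
\end{equation}
which proves the upper bound.

Let $c=0$, so that $k\to\infty$ and $\Gamma_{k'}\le(1+\eps)\Gamma_k$. By \eqref{eq:Gamma},
\[
\sqrt{k/(1+\tau)}\le2\Gamma_k\sqrt{k+\tau}\le2\Gamma_k\sqrt k+2 .
\]
If $k\le\eps^2\eta d$, the right side of \eqref{eq:cross} is therefore at most $4\eps\Gamma_k+C\beta$. If $k>\eps^2\eta d$, then (S3) and Lemma \ref{lem:tree} give directly
\[
\|L_F\|\le(1+\tau)^{-1/2}\le\Gamma_k+(k-1)^{-1/2}\le\Gamma_k+C\beta .
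\]

\noindent\emph{Step 3: lower bound for $\tau\le d$.}
Let $s=k$ if $c>0$ is regular, $s=k-1$ if $c$ is not regular, and $s=\min(\lfloor(1-\eps)k\rfloor,\lfloor d\rfloor)$ if $c=0$. We may assume $s\ge2$. Lemmas \ref{lem:exist}(a), \ref{lem:tree} and \ref{lem:small}(a) give $\|N\|\ge\Gamma_s-o(\beta)$. When $c=0$, we have $\Gamma_s\ge(1-2\eps)\Gamma_k$ if $s=\lfloor(1-\eps)k\rfloor$, and $\Gamma_s\ge\Gamma_k-C\beta$ by \eqref{eq:limit} if $s=\lfloor d\rfloor$.

\medskip\noindent\emph{Step 4: upper bound for $\tau>d$.}
In this range $\beta\ge\sqrt d/(2\tau)$. If $c>0$, then whp all degrees are $O(d)$. So $\|N\|\le C\beta$ by Lemma \ref{lem:IB}, and also $\Gamma^*\le\sqrt\Delta/\tau\le C\beta$. This proves both bounds.

From now on let $c=0$. Then $\Delta/d\to\infty$, and $\Pb(d_v\ge a\Delta)\le n^{-a+o(1)}$ for fixed $a>0$. In particular, whp all degrees are at most $(1+o(1))\Delta$. If $\tau\le\eps\Delta$, Lemma \ref{lem:IB} with $r=\sqrt\tau$ gives $\|N\|\le(1+o(1))/\sqrt\tau\le(1+\eps)\Gamma^*$.

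If $\tau>\eps\Delta$, then $\Gamma^*\ge\sqrt{\eps\Delta}/(2\tau)$, and we decompose into stars as in \cite{KS,BBK19}. Let $T=\{v:d_v>\eps^3\Delta\}$, which is small whp. Lemma \ref{lem:IB} with $r=\sqrt{\eps^3\Delta}$ gives $\|N_{T^cT^c}\|\le5\eps\Gamma^*$. By the counting argument of Step 1, a tree of bounded size with $t$ marked nodes has at most $n^{1-t\eps^3+o(1)}$ expected copies with all marked nodes in $T$. So whp every node has at most $C$ nodes of $T$ within distance two. Also, whp no two nodes have three common neighbors, since $n^5(\kappa/n)^6\to0$. Hence $\|L_{TT}\|\le C/\tau$. Bounding the row sums of $L_{TT^c}L_{TT^c}'$ gives
\[
\|L_{TT^c}\|^2\le\max_v\frac{d_v}{(d_v+\tau)\tau}+\frac C{\tau^2}\le(1+o(1))(\Gamma^*)^2+\frac C{\tau^2}.
\]
Since $\|L_{TT^c}+L_{T^cT}\|=\|L_{TT^c}\|$, Lemma \ref{lem:small}(a) completes the upper bound.

\medskip\noindent\emph{Step 5: lower bound for $\tau>d$ and $c=0$.}
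Let $v$ be the first node with $d_v\ge(1-\eps)\Delta$. It exists whp by Lemma \ref{lem:exist}(b). Given $v$ and the edges at $v$, the other edges are conditioned on a decreasing event. The sum of the degrees of the neighbors of $v$ is an increasing function of those edges. By the inequalities of Harris and Chebyshev, it is at most $3d\,d_v$ whp. By Jensen's inequality, row $v$ of $L$ then has squared norm at least
\[
\frac{d_v}{(d_v+\tau)(3d+\tau)} .
\]
With Lemma \ref{lem:small}(a), this gives $\|N\|\ge(1-\eps-3d/\tau)\Gamma^*-o(\beta)$. Finally, $\Gamma^*d/\tau\le d/\tau^{3/2}\le2\beta$. \qed

\subsection{Proof of Lemma \ref{lem:dich}}

Put $\sigma=\sigma_K(\cL)$ and $\nu=\|N\|$, and recall that $\beta=o(\sigma)$. Let $J=D_\tau^{-1/2}\bar D_\tau^{1/2}$. Then $\|J\|\le\sqrt d$ and
\[
L=J\cL J+N .
\]
Each row of $\cL$ has norm at most $C_0\kappa/(\sqrt n(d+\tau))$. Dividing by $\sigma$, we see that each row of $U$ has norm at most $\kappa/\sqrt n$ for large $n$.

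Fix $\eta\le1/2$. Let $S$ consist of the $\eta$-atypical nodes and the nodes of acyclic components, and let $B$ consist of $S$ and its neighbors. Whp $B$ is small, so the rows of $U$ and of $JU$ in $B$ form matrices of norm $o(1)$. Outside $B$, the diagonal of $J$ is within $2\eta$ of $1$. Since $\eta$ is arbitrary, $\|JU-U\|=o(1)$ whp. Let $R$ be the orthogonal projection onto the range of $JU$. Then $\|R-UU'\|=o(1)$ and $\sigma_K(J\cL J)=(1+o(1))\sigma$.

Now take $\eta=1/2$. No edge joins $B^c$ to $S$. By Lemmas \ref{lem:IB} and \ref{lem:small}(a), the columns of $N$ in $B^c$ therefore form a matrix of norm at most $C\beta$. Splitting the rows of $JU$ into $B$ and $B^c$ gives $\|NR\|\le C\beta+o(\nu)$. Hence
\[
\|L-M\|=o(\sigma+\nu),\qquad\text{where}\quad M=J\cL J+(I-R)N(I-R).
\]
The matrix $M$ is block diagonal. Its block on the range of $R$ has least singular value $(1+o(1))\sigma$, and its other block has norm $\nu+o(\sigma+\nu)$.

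If $\nu\le(1-\eps)\sigma$, the inequalities of Weyl and Davis--Kahan give $\|\hat U\hat U'-R\|=o(1)$.

Suppose $\nu\ge(1+\eps)\sigma$. Then $M$ has unit eigenvectors $y_1$ and $y_2$ with $Ry_1=y_1$ and $Ry_2=0$, whose eigenvalues have absolute values $\sigma+o(\nu)$ and $\nu+o(\nu)$. Both satisfy the corresponding eigenvalue equation for $L$ up to an error of norm $o(\nu)$. If $\sigma_K(L)\ge(\sigma+\nu)/2$, it follows that $\|\hat U'y_1\|=o(1)$. Otherwise, it follows that $\|\hat U'y_2\|=1-o(1)$. In both cases $\|\hat U\hat U'-R\|=1-o(1)$. \qed

\section{Proof of the separation condition and sharp threshold}

\subsection{Proof of Theorem \ref{thm:edge}}

Fix a small $\eta>0$ and let $R=\lceil1/\eta\rceil$. In this proof, $o(1)$ denotes a quantity that tends to zero, uniformly in $\tau$, when first $n\to\infty$ and then $\eta\to0$. Since $L-N$ has rank at most $K$, we have $\lambda_{K+1}(L)\le\|N\|$. It therefore suffices to bound $\|N\|$ from above and $\lambda_{K+1}(L)$ from below.

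\medskip\noindent\emph{Step 1: local geometry.}
Whp all degrees are $O(\log n)$. We claim that for fixed $m$ and $\eps>0$, whp every connected set $T$ of at most $m$ nodes satisfies
\begin{equation}\label{eq:cost}
c\sum_{v\in T}h(d_v/d)\le\begin{cases}1+\eps&\text{always},\\ \eps&\text{if $T$ spans a cycle}.\end{cases}
\end{equation}
Indeed, the expected number of such sets is at most $n^{1+o(1)}$, and at most $n^{o(1)}$ for those spanning a cycle. There are $n^{o(1)}$ choices for the numbers $j_v$ of neighbors outside $T$. By independence and Chernoff's bound, each choice has probability at most $n^{-c\sum_vh(j_v/d)+o(1)}$. Finally, $|d_v-j_v|\le m$, and $h$ is uniformly continuous on bounded intervals. A union bound proves \eqref{eq:cost}.

Let $S$ be the set of $\eta$-atypical nodes, and let $B$ be the set of nodes within distance $R$ of $S$. Whp $B$ is small. In a component of the graph induced on $B$, the atypical nodes are linked by paths of length at most $2R+1$. Each of them contributes at least a positive constant to the left side of \eqref{eq:cost}. So a component contains boundedly many atypical nodes and has bounded diameter. By the second line of \eqref{eq:cost}, it is a tree. Its \emph{core} is the smallest subtree containing its atypical nodes. A core has at most $m=m(\eta)$ nodes and satisfies \eqref{eq:cost}.

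\medskip\noindent\emph{Step 2: reduction to $B$.}
We use a discrete form of the IMS localization formula \cite{Simon}. Let $x$ vanish at the discarded nodes and satisfy $x'D_\tau x=1$. Put $\phi_v=\frac\pi2\min(\mathrm{dist}(v,S)/R,1)$, $y_v=x_v\sin\phi_v$ and $z_v=x_v\cos\phi_v$. Then $y'D_\tau y+z'D_\tau z=1$ and
\[
x'Wx=y'Wy+z'Wz+\sum_{u,v}W(u,v)\big(1-\cos(\phi_u-\phi_v)\big)x_ux_v .
\]
The vector $y$ vanishes on $S$, so Lemma \ref{lem:IB} with $r=\sqrt d$ gives $|y'Wy|\le(2+o(1))\beta\,y'D_\tau y$. The vector $z$ is supported in $B$. By Lemma \ref{lem:small}(a), we may replace $W$ by $A$ in the last two terms at a cost of $o(\beta)$. An edge with $\phi_u\ne\phi_v$ lies in $B$ and has $1-\cos(\phi_u-\phi_v)\le2/R^2$. Since $L_{BB}$ has nonnegative entries, we conclude that
\[
\|N\|\le(1+o(1))\max(2\beta,\|L_{BB}\|).
\]
As $\Lambda_\tau\ge2\beta$, it remains to bound $L$ on each component of $B$ that is not discarded.

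\medskip\noindent\emph{Step 3: edges outside the core.}
Put
\[
g=\frac1{\sqrt{(b-1)d}},\qquad \ell=\frac{b\,\beta}{\sqrt{b-1}},\qquad\text{so that}\qquad \frac1g+dg=b\,dg=\ell(d+\tau).
\]
Direct the edges outside the core away from the core. Let each of them charge $g$ to its parent and $1/g$ to its child. A node outside the core is typical, so its total charge is at most $1/g+d_vg\le(1+o(1))\ell(d_v+\tau)$.

These edges charge a core node at most $gd_v$. By \eqref{eq:cost}, $d_v\le(\alpha_++o(1))d$. The second term in the definition of $b$ gives $g\alpha_+d\le\ell(\alpha_+d+\tau)$. Hence
\begin{equation}\label{eq:hub}
gd_v\le(1+o(1))\ell(d_v+\tau).
\end{equation}

\noindent\emph{Step 4: edges of the core.}
Call a node \emph{low} if $d_v\le\eta d$. A low node has $h(d_v/d)=1-o(1)$. Since $(k+1)c>1$, \eqref{eq:cost} shows that a core has at most $k$ low nodes. We distinguish four cases.

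\smallskip
(a) \emph{$\tau\ge d$.} The edges of the core have total norm at most $m/\tau=o(\beta)$. The remaining edges have norm at most $(1+o(1))\ell$ by \eqref{eq:charge} and \eqref{eq:hub}.

\smallskip
(b) \emph{$d^{1/4}\le\tau<d$.} The core edges having an endpoint that is not low have total norm at most $m/\sqrt{\tau\eta d}=o(\beta)$, and we remove them. The other core edges form trees with at most $k$ nodes, which we charge as in the proof of Lemma \ref{lem:tree}. Here $\ell/g=bd/(d+\tau)\ge1$. So a core node with $t$ edges in these trees has total charge at most
\[
\Gamma_k\cdot(t+\tau)+g(d_v-t)\le\Lambda_\tau(d_v+\tau).
\]

(c) \emph{$\tau<d^{1/4}$ and $c<1/2$.} Here $k\ge2$ and $\Gamma_k\ge1/(2+2\tau)$, so $\beta=o(\Gamma_k)$. Theorem \ref{thm:noise} already gives $\|N\|\le(1+o(1))\Gamma_k$.

\smallskip
(d) \emph{$\tau<d^{1/4}$ and $c>1/2$.} Here $\ell=(1+o(1))bg$, and the core has at most one low node. The core edges without a low endpoint have total norm at most $m/(\eta d)=o(\beta)$, and we remove them. Suppose there is a low node $u$. Let each core edge $uv$ charge $(b-1)gd_v$ to $v$, and its reciprocal $gd/d_v$ to $u$. The total charge of $v$ is at most $bgd_v$, as required. The total charge of $u$ is at most
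\[
g\Big(bd_u+\sum_vx_v\Big),\qquad x_v=\frac d{d_v}-b,
\]
where the sum is over the neighbors $v$ of $u$ in the core with $x_v>0$.

Suppose this sum is not empty. The function $\psi(x)=h(1/(b+x))$ is nonnegative on $[0,\infty)$, and its derivative is $\log(b+x)/(b+x)^2$. This is positive and decreasing, because $b\ge2>\sqrt e$. So $\psi$ is concave, and hence subadditive. Since $u$ is low, \eqref{eq:cost} gives
\[
\psi\Big(\sum_vx_v\Big)\le\sum_vh(d_v/d)\le\frac1c-1+o(1)\le h(\alpha_-)+o(1).
\]
As $h$ is strictly decreasing on $[0,1]$, we obtain $b+\sum_vx_v\le1/\alpha_-+o(1)$. The third term in the definition of $b$ gives $1/\alpha_-\le b(1+\tau)$. The total charge of $u$ is thus at most $bg(d_u+\tau+o(1))$, and $d_u\ge1$.

\smallskip
In all four cases, $\|N\|\le(1+o(1))\Lambda_\tau$.

\medskip\noindent\emph{Step 5: lower bound.}
We use radial test vectors, as in \cite{ADK,TY}. Let $M_R(a)$ be the symmetric tridiagonal matrix of order $R+1$ with zero diagonal and off-diagonal $(\sqrt a,1,\dots,1)$. As $R\to\infty$, its largest eigenvalue increases to a limit that is at least $2$. For $a>2$ the limit is at least $a/\sqrt{a-1}$. This is because the vector with $x_0=a^{-1/2}$ and $x_j=(a-1)^{-j/2}$ for $j\ge1$ is a square summable eigenvector of the infinite matrix, with that eigenvalue. The largest eigenvalue is $1$-Lipschitz in $\sqrt a$, so the convergence is uniform for bounded $a$.

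By Lemma \ref{lem:exist}(c), there are $n^\delta$ nodes of degree $(\alpha+o(1))d$ with $\alpha=\alpha_+-\eta$. Such a node is atypical, so its ball of radius $R$ is a tree containing at most $m$ atypical nodes. Delete the other atypical nodes and their descendants, and let $V_0,\dots,V_R$ be the remaining levels. Then $|V_1|=(\alpha+o(1))d$, and $|V_{j+1}|=(1+o(1))d|V_j|$ for $j\ge1$. Compress $L$ to the normalized indicator vectors of the levels. Up to factors $1+o(1)$ in its entries, the result is
\[
\beta M_R(a),\qquad a=\frac{\alpha(d+\tau)}{\alpha d+\tau}.
\]
This accounts for the first two terms of $b$.

The third term matters only if $1/2<c<1$ and $1+\tau\le1/(2\alpha_-)$. In that case Lemma \ref{lem:exist}(c) gives $n^\delta$ leaves attached to nodes of degree $(\alpha+o(1))d$ with $\alpha=\alpha_-+\eta$. Repeat the construction with the leaf as $V_0$ and its neighbor as $V_1$. The first two off-diagonal entries are $(1+o(1))/\sqrt{(1+\tau)\alpha d}$ and $(1+o(1))/\sqrt d$. So we obtain $\beta M_R(a)$ with $a=1/(\alpha(1+\tau))$.

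Neither structure is discarded when $\tau=0$. Indeed, by (S2), the nodes that are not low induce a graph of minimum degree at least $2$, so their components have cycles.

The term $\Gamma_k$ is attained on $n^\delta$ stars or pendant paths when $k\ge2$, by Lemmas \ref{lem:exist}(a) and \ref{lem:tree}. Finally, balls of bounded radius have $n^{o(1)}$ nodes. From each of the three families we can therefore choose $K+1$ test vectors whose supports are disjoint and not adjacent. By the min--max principle, $\lambda_{K+1}(L)\ge(1-o(1))\Lambda_\tau$. \qed

\subsection{Proof of Theorem \ref{thm:sep}}

Passing to subsequences, we may assume that $\mu$ and $\mu_\tau$ converge in $[0,\infty]$. We have $\sigma_K(\cL)=\beta\mu$. If $\mu\to\infty$, the claim follows from Lemma \ref{lem:dich} and Theorem \ref{thm:edge}. So assume that $\mu$ has a finite limit $\mu_\infty$.

The entries of $U$ are $O(n^{-1/2})$, and we take its first column to be constant. Put $H=W/\sqrt d$, $J=\sqrt{d+\tau}\,D_\tau^{-1/2}$, $V=JU$ and $Y=JHJ=N/\beta$. Then
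\[
L/\beta=Y+V\Sigma V',\qquad\Sigma=\mathrm{diag}(\sqrt d,\mu,\dots,\mu).
\]

We first show that $U'H^jU\to m_jI$ in probability for each fixed $j$, where $m_j$ is the $j$-th moment of the semicircle law on $[-2,2]$. By Lemma \ref{lem:IB}, $\|H\|=O(1)$ whp, so the diagonal of $H$ can be ignored. Expand an entry of $U'H^jU$ over walks. Only walks that use each of their edges at least twice contribute to the mean. Those with $v$ nodes and $t$ distinct edges contribute $O(n^{v-1-t}d^{\,t-j/2})$. This vanishes in the limit unless the walk traverses each edge of a tree exactly twice. There are $m_j$ shapes of such walks, and all are closed. Since $\sum_l\E H(i,l)^2=1+o(1)$, each shape contributes the corresponding entry of $U'U=I$, up to $o(1)$. The same count for pairs of walks that share an edge bounds the variance by $O(1/n)$.

Call a vector $x$ \emph{flat} if $\|x\|=O(1)$ and $\max_i|x_i|\le n^{-1/2+o(1)}$. By Lemma \ref{lem:small}(b), $\|(J-I)x\|=o(1)$ for flat $x$. The absolute row sums of $H$ and $J$ are at most $n^{o(1)}$, so both matrices preserve flatness. By induction, $\|Y^jV-H^jU\|\to0$ in probability, and hence $V'Y^jV\to m_jI$. The semicircle law is determined by its moments. So for $\zeta$ in the upper half plane,
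\[
G(\zeta):=V'(\zeta-Y)^{-1}V\to m(\zeta)I,\qquad m(\zeta)=\tfrac12\big(\zeta-\sqrt{\zeta^2-4}\big).
\]

We now use the finite rank perturbation argument of \cite{BN}. Since $1/m(\zeta)$ has positive imaginary part, the Woodbury identity gives
\[
V'(\zeta-L/\beta)^{-1}V=\big(G(\zeta)^{-1}-\Sigma\big)^{-1}\to\frac{\mathrm{diag}(0,1,\dots,1)}{1/m(\zeta)-\mu_\infty}.
\]
The scalar factor is the Stieltjes transform of a probability measure $\varrho$. This measure has density $\sqrt{4-x^2}/(2\pi(1+\mu_\infty^2-\mu_\infty x))$ on $[-2,2]$. If $\mu_\infty>1$, it also has an atom of mass $1-\mu_\infty^{-2}$ at $\mu_\infty+1/\mu_\infty$. Let $Q_t$ be the spectral projection of $L/\beta$ onto $\{|x|>t\}$. Since $V'V\to I$, for every $t>0$ that is not an atom of $\varrho$ we get
\begin{equation}\label{eq:spec}
V'Q_tV\to\mathrm{diag}\big(1,\varrho(|x|>t),\dots,\varrho(|x|>t)\big)\quad\text{in probability}.
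\end{equation}
Let $t_*=\lim(\mu_\tau+1/\mu_\tau)\in[2,\infty]$.

Suppose $\mu_\infty>\lim\mu_\tau$, and choose $t$ with $t_*<t<\mu_\infty+1/\mu_\infty$. By Theorem \ref{thm:edge}, $\|Y\|<t$ whp, so $Q_t$ has rank at most $K$. By \eqref{eq:spec} its rank is at least $K$. Hence $Q_t=\hat U\hat U'$. As $\|V-U\|\to0$, we obtain $\cE_\tau^2=\|U'(I-Q_t)U\|\to\mu_\infty^{-2}$.

Suppose $\mu_\infty<\lim\mu_\tau$. For each $t<t_*$, Theorem \ref{thm:edge} shows that whp the columns of $\hat U$ lie in the range of $Q_t$. Also, $\varrho(|x|>t)\to0$ as $t\uparrow t_*$. By \eqref{eq:spec}, the second column of $U$ is asymptotically orthogonal to $\hat U$, so $\cE_\tau\to1$. \qed

\subsection{Proof of Theorem \ref{thm:window}}

Deleting node $a$ from a pattern changes its norm by $O(j_a^{-1/2})$. By the proof of Lemma \ref{lem:tree}, what remains has norm at most $\Gamma_{k-1}(\tau)$. So only finitely many patterns have norm above $(\Gamma_{k-1}(\tau)+\omega)/2$. Hence there is $\eps>0$ such that $\Gamma_{k-1}(\tau)<\omega-\eps$ and no pattern has norm within $\eps$ of $\omega$. Call a pattern \emph{bad} if its norm exceeds $\omega$. Bad patterns exist because $\Gamma_k(\tau)>\omega$.

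Here $c=1/k$, and (S1)--(S3) and \eqref{eq:low} hold. Thus $\|N\|=\|L_{SS}\|+o(1)$, where $S$ is the set of nodes of low degree, and the components of $S$ are trees with at most $k$ nodes. Any occurrence of a bad pattern is such a component. It is not discarded when $\tau=0$: it has a neighbor outside $S$, and by (S2) the graph induced on $S^c$ has minimum degree at least $2$. Since $\sigma_K(\cL)\to\omega$, Lemma \ref{lem:dich} gives whp
\[
\cE_\tau=\mathbf 1\{Z>0\}+o(1),
\]
where $Z$ is the number of sets of $k$ nodes that carry a bad pattern.

All rows of $\Omega$ sum to $d$. So a pattern of size $r'$ has
\[
(1+o(1))\,nd^{k-1}\prod_{a=1}^k\frac{e^{-d}d^{j_a}}{j_a!}=(1+o(1))\frac{e^{-x}(\log n)^{r'-r}}{k^{r'}j_1!\cdots j_k!}
\]
expected labelled occurrences. Each set of nodes has $k!$ labellings, and therefore $\E Z\to C_\omega e^{-x}$.

In the $t$-th factorial moment of $Z$, the same computation shows that tuples of pairwise disjoint and nonadjacent sets contribute $(C_\omega e^{-x})^t+o(1)$. For any other tuple, the union consists of nodes of bounded degree. Its components have sizes $k_i\ge k$, and at least one of them is larger than $k$. The expected number of such unions is at most $\prod_in^{1-k_i/k+o(1)}=o(1)$. Hence $Z$ converges to a Poisson variable with mean $C_\omega e^{-x}$, and $\Pb(Z=0)\to\exp(-C_\omega e^{-x})$. \qed

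\end{document}
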